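\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathrm T}
\newcommand{\Ex}{\mathbb E}
\newcommand{\xt}{x_{\textup{\textsc{ttls}}}}
\newcommand{\xr}{x_{\textup{\textsc{rttls}}}}
\newcommand{\ts}{\widetilde{\sigma}}
\newcommand{\tu}{\widetilde{u}}
\newcommand{\tv}{\widetilde{v}}

\begin{document}

\title{\bf Sharp Gap-Free Bounds for Truncated Total Least Squares at the Truncation Index of the Truncated SVD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The randomized truncated total least squares (\textsc{Ttls}) method of Xie, Wei and Xiang takes its truncation index $k$ from the truncated singular value decomposition (\textsc{Tsvd}). We determine how far this transfer can be justified. Let $x_k$ be the \textsc{Tsvd} solution of $Ax\approx b$, let $\gamma=(1+\|x_k\|^2)^{1/2}$, and let $t=\|b-Ax_k\|/(\gamma\,\sigma_k(A))$. If $t<1$, the \textsc{Ttls} solution with the same index exists and lies within $\gamma t/\sqrt{1-t^2}$ of $x_k$. If $t\ge1$, it either does not exist or lies at distance at least $\gamma\min\{t^2-1,t\}$. Both functions of $t$ are best possible, and no singular value gap is assumed. We then consider power-law problems with the noise model of Xie, Wei and Xiang and with the index chosen by exact generalized cross validation. We find the critical exponent of the noise level. For larger noise, the \textsc{Tsvd} solution converges as the size grows, while the \textsc{Ttls} solution and its randomized version diverge.
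\end{abstract}

\section{Introduction}

Let $Ax\approx b$ be a discrete ill-posed problem with $A\in\mathbb R^{m\times n}$ and $m\ge n$. Two standard methods regularize it by a rank-$k$ approximation. The truncated singular value decomposition (\textsc{Tsvd}) approximates $A$, and truncated total least squares (\textsc{Ttls}) \cite{FGHO,VHV} approximates the augmented matrix $[A,~b]$. We write $\ts_i$ and $\sigma_i$ for the singular values of these two matrices.

Xie, Wei and Xiang \cite{XWX} proposed a randomized \textsc{Ttls} method, Algorithm \textsc{Rttls}. They choose $k$ by generalized cross validation (\textsc{Gcv}) for the \textsc{Tsvd}, computed as in \cite{XZ}, and use the same $k$ to truncate $[A,~b]$. They do not claim that this index is optimal, but they expect it to be reasonable, and their experiments support this. Their error estimate \cite[Theorem 4.1]{XWX} does not address the choice. It compares the randomized and the exact \textsc{Ttls} solutions, and it requires $\sigma_{k+1}/\ts_k=\mathcal O((kn)^{-1/2})$, which fails when the singular values decay gradually.

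The distance between least squares and total least squares solutions has a long history. For $k=n$, see Golub and Van Loan \cite{GVL} and the monograph \cite{VHV}. Paige and Strako\v{s} \cite{PS} related the corresponding residuals. For truncated solutions the closest results are those of Wei \cite{Wei} and of Fierro and Bunch \cite{FB}. Their estimates are of second order in $\sigma_{k+1}/\ts_k$, so they are informative when there is a gap. Fierro, Golub, Hansen and O'Leary \cite{FGHO} derived the filter factors of \textsc{Ttls} and bounded them using differences between the singular values of $A$ and of $[A,~b]$. Sima and Van Huffel \cite{SVH} studied index rules designed for \textsc{Ttls} itself. Other work treats the condition numbers of \textsc{Ttls} \cite{GTT,MDB} and further randomized solvers \cite{DSWY,ZW,ZWX}. To our knowledge, no sharp comparison of the two truncated solutions is available without a gap.

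In this paper we give such a comparison. Let $x_k$ be the \textsc{Tsvd} solution and $r_k=b-Ax_k$. Put
\begin{equation}\label{def}
\gamma_k=\sqrt{1+\|x_k\|^2},\qquad
t_k=\frac{\|r_k\|}{\ts_k\gamma_k},\qquad
\Delta_k=\frac{\|\xt-x_k\|}{\gamma_k}.
\end{equation}
The number $t_k$ is known as soon as the \textsc{Tsvd} solution is. We prove that, over all problems with $t_k=t$, the extreme values of $\Delta_k$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccc}\hline
 & $\inf\Delta_k$ & $\sup\Delta_k$\\ \hline
$0\le t<1$ & $0$ & $t/\sqrt{1-t^2}$\\
$t\ge1$ & $\min\{t^2-1,\;t\}$ & $\infty$\\ \hline
\end{tabular}
\end{center}
Thus $t_k=1$ is the exact limit of any guarantee in terms of $\|x_k\|$, $\|r_k\|$ and $\ts_k$. Once $t_k\ge\sqrt2$, the two solutions differ by more than $\|x_k\|$ for \emph{every} problem. When $A$ has a large gap and $t_k$ is small, we also find the exact leading term of the worst case.

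We draw two consequences for Algorithm \textsc{Rttls}. The first is a pair of estimates that need no gap. The second concerns square problems with singular values of order $j^{-\alpha}$, solution coefficients of order $j^{-\nu}$, and the noise model of \cite{XWX} with relative level of order $m^{-\tau}$. Here $\alpha,\nu>1/2$ and $0\le\tau<\alpha+\nu-1/2$. At the exact \textsc{Gcv} index, the \textsc{Tsvd} solution converges as $m\to\infty$ throughout this range. The \textsc{Ttls} solution converges if $\tau>\alpha/(2\nu)$ and diverges if $\tau<\alpha/(2\nu)$. In the second case the randomized solution also diverges, whatever the oversampling.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\dag$ marks the Moore--Penrose inverse. Section 2 fixes the definitions. Section 3 proves the bounds, and Section 4 applies them to the randomized algorithm and to \textsc{Gcv}. Section 5 gives the extremal examples, and Section 6 concludes.

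\section{Preliminaries}

Let $A=\sum_{i=1}^n\ts_i\tu_i\tv_i^\T$ be an \textsc{Svd}, and put $\beta_i=\tu_i^\T b$ and $\ts_{n+1}=0$. Fix $1\le k\le n$ with $\ts_k>0$. Let $A_k$ be the sum of the first $k$ terms, and let $\Pi_k=A_kA_k^\dag$. Then
\[
x_k=A_k^\dag b=\sum_{i\le k}\frac{\beta_i}{\ts_i}\tv_i,\qquad r_k=(I-\Pi_k)b .
\]
Let $C=[A,~b]$ have singular values $\sigma_1\ge\dots\ge\sigma_{n+1}$, with $\sigma_{n+1}=0$ if $m=n$. They satisfy the interlacing inequalities
\begin{equation}\label{interlace}
\sigma_i\ge\ts_i\ge\sigma_{i+1},\qquad 1\le i\le n.
\end{equation}
Partition the orthogonal matrix of right singular vectors of $C$ as
\[
[v_1,\dots,v_{n+1}]=\begin{bmatrix}V_{11}&V_{12}\\ v_{21}&v_{22}\end{bmatrix},\qquad V_{11}\in\mathbb R^{n\times k}.
\]
The \textsc{Ttls} solution is the vector $x$ of minimum norm for which $[x^\T,-1]^\T$ is orthogonal to $v_1,\dots,v_k$. It exists if and only if $v_{22}\ne0$, and then
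\begin{equation}\label{ttls}
\xt=-V_{12}v_{22}^\dag=(V_{11}^\T)^\dag v_{21}^\T .
\end{equation}
If it does not exist, we regard its norm and its distance from any vector as infinite. When singular values coincide, our bounds hold for every choice of the two decompositions.

Algorithm \textsc{Rttls} draws a standard Gaussian matrix $\Omega\in\mathbb R^{(n+1)\times l}$, where $k\le l\le m$, and computes the orthonormal factor $Q$ of $C\Omega$. It then evaluates the last expression in \eqref{ttls} with the right singular vectors of $Q^\T C$. Hence $\xr$ is the \textsc{Ttls} solution of $QQ^\T Ax\approx QQ^\T b$, and we use the same convention when that solution does not exist. We need one published estimate for $Q$.

\begin{lemma}[{\cite[Theorem 10.6]{HMT}}]\label{hmt}
Let $j,p\ge2$ and $j+p\le\min\{m,n+1\}$. If $\Omega$ has $j+p$ columns, then
\[
\Ex\|C-QQ^\T C\|\le\Big(1+\sqrt{\tfrac{j}{p-1}}\Big)\sigma_{j+1}
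+\frac{\mathrm e\sqrt{j+p}}{p}\Big(\sum_{i>j}\sigma_i^2\Big)^{1/2}.
\]
\end{lemma}

\section{Comparison results}

We express $\Delta_k$ through a probability distribution on the singular values of $C$, and then bound it using a few known moments. The formula for the singular vectors in Lemma \ref{point} is the usual one behind the secular equation and the filter factors of \cite{FGHO}. Bounding an expectation by a pointwise combination of known moments is the classical device of Chebyshev and Markov \cite{KS}.

In this section we drop the index $k$ from $\gamma,t,r$ and $\Delta$. Dividing $A$ and $b$ by $\ts_k$ changes neither solution and leaves $t$ unchanged. We therefore assume $\ts_k=1$ in the lemmas and proofs. Write
\[
\lambda_i=\ts_i^2,\qquad s_j=\sigma_j^2,\qquad
v_j=\begin{bmatrix}y_j\\-a_j\end{bmatrix},\qquad
z=\begin{bmatrix}x_k\\-1\end{bmatrix},\qquad c_j=z^\T v_j,
\]
and let $J=\{j:a_j\neq0\}$. Note that $\|z\|=\gamma$, $Cz=-r$ and $b^\T r=\|r\|^2=\gamma^2t^2$. Define
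\[
\chi(s)=\frac1{\gamma^2}\sum_{i\le k}\frac{\beta_i^2}{\lambda_i(\lambda_i-s)},\qquad
\psi(s)=1+s\chi(s),\qquad
\theta(s)=\frac1{\gamma^2}\sum_{i>k}\frac{\lambda_i\beta_i^2}{s-\lambda_i},
\]
where terms with zero numerator are omitted. Finally, put $\chi_0=\chi(0)$ and $\kappa=\|A^\T r\|^2/\gamma^2$. Then
\[
0\le\chi_0\le\|x_k\|^2/\gamma^2<1,\qquad 0\le\kappa\le t^2 .
\]

\begin{lemma}\label{point}
If $j\notin J$, then $(1-s_j)c_j=0$. If $j\in J$, then $\chi,\psi,\theta$ are finite at $s=s_j$, and at this point
\begin{equation}\label{secular}
c_j=\gamma^2a_j\psi,\qquad s\psi=t^2+\theta .
\end{equation}
Moreover, at this point,
\begin{align}
&0\le s\le1,\quad \psi\ge1,\quad (1-s)\chi\le\chi_0,\quad (1-s)\psi\le1-(1-\chi_0)s &&\text{if } j>k,\label{low}\\
&s\ge1,\quad s\psi\ge t^2,\quad (s-1)\theta\le\kappa,\quad (s-1)\psi\le t^2 &&\text{if } j\le k.\label{high}
\end{align}
\end{lemma}

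\begin{proof}
The equation $C^\T Cv_j=s_jv_j$ reads
\begin{equation}\label{eig}
(\lambda_i-s_j)\,\tv_i^\T y_j=a_j\ts_i\beta_i\quad(1\le i\le n),\qquad
b^\T(Ay_j-a_jb)=-s_ja_j .
\end{equation}
Suppose $a_j=0$, so that $c_j=x_k^\T y_j$. If $s_j<1$, then $y_j$ is orthogonal to $\tv_1,\dots,\tv_k$, and $c_j=0$. If $s_j>1$, then $y_j$ lies in their span. In that case $r^\T Ay_j=0$, and $s_jc_j=(Ax_k)^\T Ay_j=b^\T Ay_j=0$.

Suppose $a_j\ne0$. By \eqref{eig}, $s_j\ne\lambda_i$ whenever $\ts_i\beta_i\neq0$, so the three functions are finite at $s_j$. Also
\[
c_j=a_j\Big(1+\sum_{i\le k}\frac{\beta_i^2}{\lambda_i-s_j}\Big)=\gamma^2a_j\psi(s_j),\qquad
s_jc_j=-r^\T(Ay_j-a_jb)=\gamma^2a_j\big(t^2+\theta(s_j)\big).
\]
This proves \eqref{secular}. The bounds on $s$ follow from \eqref{interlace}.

Let $j>k$. In each term of $\chi$ we have $\lambda_i-s>0$ and $(1-s)/(\lambda_i-s)\le1/\lambda_i$. Hence $\chi\ge0$ and $(1-s)\chi\le\chi_0$. The rest of \eqref{low} follows from $\psi=1+s\chi$.

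Let $j\le k$. In each term of $\theta$ we have $s-\lambda_i>0$ and $(s-1)/(s-\lambda_i)\le1$. Hence $\theta\ge0$ and $(s-1)\theta\le\kappa$. By \eqref{secular}, $s\psi\ge t^2$ and $(s-1)\psi\le((s-1)t^2+\kappa)/s\le t^2$.
\end{proof}

The lemma shows that the numbers
\[
p_j=a_jc_j=\gamma^2a_j^2\,\psi(s_j),\qquad j\in J,
\]
are nonnegative. Their sum is $-e_{n+1}^\T z=1$, where $e_{n+1}$ is the last coordinate vector. They therefore form a probability distribution. In the rest of this section $\Ex$ denotes the mean over $j\in J$ with these weights, with all functions evaluated at $s=s_j$. The notation $\Ex[\,\cdot\,;j>k]$ restricts the sum to $j>k$. Put
\[
q=\Ex[1;\,j>k],\qquad w=\Ex[1/\psi;\,j>k]=\gamma^2\|v_{22}\|^2 .
\]

\begin{lemma}\label{moments}
The \textsc{Ttls} solution exists if and only if $q>0$, and then
\begin{equation}\label{dist}
\Delta^2=1+\frac{1-2q}{w}.
\end{equation}
Furthermore,
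\begin{equation}\label{mom}
\Ex\psi\le1,\qquad \Ex[(1-s)\psi]=1-t^2,\qquad \Ex[(1-s)\chi]=\chi_0,\qquad \Ex[(s-1)\theta]=\kappa,
\end{equation}
and, if $t>0$,
\begin{equation}\label{mom2}
\Ex[s-t^2/\psi]=0 .
\end{equation}
\end{lemma}

\begin{proof}
Since $\psi\ge1$ for $j>k$, we have $q>0$ exactly when $v_{22}\ne0$. In that case \eqref{ttls} gives
\begin{equation}\label{zt}
\begin{bmatrix}\xt\\-1\end{bmatrix}=\frac{\gamma^2}{w}\sum_{j>k}a_jv_j .
\end{equation}
This vector has squared norm $\gamma^2/w$, and its inner product with $z$ is $\gamma^2q/w$. This proves \eqref{dist}.

Next, $\Ex\psi=\gamma^{-2}\sum_{j\in J}c_j^2\le1$. By the first assertion of Lemma \ref{point}, every $f\in\mathbb R^{n+1}$ satisfies
\[
\sum_{j\in J}(1-s_j)\,c_j\,f^\T v_j=f^\T(I-C^\T C)z=f^\T z+(Cf)^\T r .
\]
Take for $f$ the three vectors
\[
\frac{z}{\gamma^2},\qquad
\frac1{\gamma^2}\begin{bmatrix}(A_k^\T A_k)^\dag x_k\\0\end{bmatrix},\qquad
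\frac1{\gamma^2}\begin{bmatrix}A^\T r\\0\end{bmatrix}.
\]
By \eqref{eig}, $f^\T v_j$ equals $a_j\psi(s_j)$, $a_j\chi(s_j)$ and $-a_j\theta(s_j)$, respectively. The right-hand sides are $1-t^2$, $\chi_0$ and $\kappa$. This proves \eqref{mom}.

Finally, if $t>0$, then $\psi(s_j)>0$ for all $j\in J$, and $\Ex[1/\psi]=\gamma^2\sum_ja_j^2=\gamma^2$. Also $\Ex s=-e_{n+1}^\T C^\T Cz=b^\T r=\gamma^2t^2$. This proves \eqref{mom2}.
\end{proof}

We now give the upper bound.

\begin{theorem}\label{upper}
Let $\ts_k>0$ and $t_k<1$. Then the \textsc{Ttls} solution with index $k$ exists, and
\begin{equation}\label{up}
\|\xt-x_k\|\le\frac{\gamma_kt_k}{\sqrt{1-t_k^2}}
=\frac{\|r_k\|}{\sqrt{\ts_k^2-\|r_k\|^2/(1+\|x_k\|^2)}} .
\end{equation}
\end{theorem}

\begin{proof}
Put $h=1-t^2>0$. The function $(1-s)\psi$ is at most $1$ for $j>k$ and at most $0$ for $j\le k$. Hence \eqref{mom} gives
\begin{equation}\label{qlow}
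q\ge1-t^2,
\end{equation}
so the solution exists. By \eqref{dist}, the claim $\Delta^2\le t^2/h$ is equivalent to
\[
(1-2h)w+2hq-h\ge0 .
\]
Consider
\[
F=\Big(\frac{1-2h}{\psi}+2h\Big)\mathbf 1_{j>k}-(1-s)\psi+\chi_0t^2(\psi-1)+ht^2\big(\chi_0-(1-s)\chi\big),
\]
where the first term is absent for $j\le k$. By \eqref{mom}, $\Ex F\le(1-2h)w+2hq-h$. It therefore suffices to show that $F\ge0$ for every $j\in J$.

Let $j>k$, and put $d=1-1/\psi\ge0$. Then $\psi-1\ge d$. Also $s\ge d$, because $(1-s)\psi\le1$. The first term of $F$ equals $1-(1-2h)d$, and the last is nonnegative. By \eqref{low},
\[
F\ge-(1-2h)d+(1-\chi_0)d+\chi_0t^2d=(2-\chi_0)hd\ge0 .
\]

Let $j\le k$. Substituting $\chi=(\psi-1)/s$ and using $\psi\ge t^2/s\ge0$, we obtain
\begin{align*}
F&=(s-1)\psi+\chi_0t^2(\psi-t^2)+ht^2\,\frac{s-1}{s}\,(\psi-1)\\
&\ge t^2\,\frac{s-1}{s}\,(1-\chi_0t^2-h)=t^4(1-\chi_0)\,\frac{s-1}{s}\ge0 .\qedhere
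\end{align*}
\end{proof}

On the other side of the threshold there is a lower bound that holds for every problem.

\begin{theorem}\label{lower}
Let $\ts_k>0$ and $t_k\ge1$. If the \textsc{Ttls} solution with index $k$ exists, then
\begin{equation}\label{lo}
\|\xt-x_k\|\ge\gamma_k\min\{t_k^2-1,\;t_k\}.
\end{equation}
\end{theorem}

\begin{proof}
Write $\langle f\rangle=\Ex[f;\,j>k]/q$ for the conditional mean, and put
\[
\rho=\frac{1-q}{q},\qquad \mu=\langle1/\psi\rangle\in(0,1],\qquad \omega=(1-s)\psi .
\]
Then $0\le\omega\le1$ for $j>k$, and \eqref{dist} becomes
\begin{equation}\label{dist2}
\Delta^2=1+\frac{\rho-1}{\mu}.
\end{equation}
By \eqref{mom} and \eqref{high}, $t^2-1=\Ex[(s-1)\psi]\le(1-q)t^2-q\langle\omega\rangle$. Therefore
\begin{equation}\label{omega}
0\le\langle\omega\rangle\le\rho+1-t^2 .
\end{equation}
In particular, $\rho\ge t^2-1$.

Three cases are immediate.
\begin{itemize}
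\item If $\rho\le1$, we use $\mu\ge1/\langle\psi\rangle\ge q=1/(1+\rho)$. Then $\Delta^2\ge\rho^2\ge(t^2-1)^2$.
\item If $\rho\ge t^2$, we use $\mu\le1$. Then $\Delta^2\ge\rho\ge t^2$.
\item If $\rho>1$ and $t^2\le2$, then $\Delta^2>1\ge(t^2-1)^2$.
\end{itemize}
It remains to treat $t^2>2$ and $t^2-1\le\rho\le t^2$. Here we need an upper bound for $\mu$. Let
\[
H=(s-1)(\psi+t^2)-t^4/\psi .
\]
By \eqref{mom} and \eqref{mom2}, $\Ex H=-1$. Since $\theta=s\psi-t^2$, we have
\[
(s-1)\theta-H=\frac{\big((s-1)\psi-t^2\big)^2}{\psi}\ge0 .
\]
Thus $H\le(s-1)\theta\le\kappa$ for $j\le k$. As the full mean of $(s-1)\theta$ is $\kappa$, it follows that $\kappa\le\langle(s-1)\theta\rangle$. Dividing the inequality $-1\le(1-q)\kappa+q\langle H\rangle$ by $q$, we get
\[
0\le1+\rho+\rho\,\langle(s-1)\theta\rangle+\langle H\rangle .
\]
For $j>k$,
\[
(s-1)\theta=\frac{\omega^2+t^2\omega}{\psi}-\omega\le(1+t^2)\frac{\omega}{\psi}-\omega,
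\qquad H=-\omega-t^2\frac{\omega}{\psi}-\frac{t^4}{\psi}.
\]
Since $\rho>1$ and $\psi\ge1$, these relations give
\[
t^4\mu\le(1+\rho)(1-\langle\omega\rangle)+(\rho+\rho t^2-t^2)\langle\omega/\psi\rangle
\le1+\rho+(\rho t^2-t^2-1)\langle\omega\rangle .
\]
The last expression is affine in $\langle\omega\rangle$. Evaluating it at the two ends of \eqref{omega} yields
\[
\frac{\mu}{\rho-1}\le\max\left\{\frac{\rho+1}{t^4(\rho-1)},\ \frac1{t^2}\Big(\frac1{\rho-1}+\rho+1-t^2\Big)\right\}.
\]
Both functions on the right are convex for $\rho>1$, so it suffices to examine the ends of $[t^2-1,t^2]$. At $\rho=t^2-1$ both equal $1/(t^4-2t^2)$. At $\rho=t^2$ the second equals $1/(t^2-1)$, and the first is smaller because $t^2+1<t^4$. Now \eqref{dist2} gives $\Delta^2\ge1+\min\{t^4-2t^2,\,t^2-1\}$, which is \eqref{lo}.
\end{proof}

The same lemmas cover the classical situation with a gap. Section 5 shows that the leading term below is exact.

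\begin{corollary}\label{gap}
Let $\ts_k>0$, $g=\ts_{k+1}/\ts_k$ and $t=t_k$. If $t^2+g^2<1$, then
\[
\Delta_k\le t\sqrt{t^2+g^2}\;\frac{1+t^2}{1-t^2-g^2}.
\]
\end{corollary}

\begin{proof}
By Theorem \ref{upper} we may assume $t>0$. Let $j\in J$ with $j>k$ and $s=s_j>g^2$. Then $\theta\le t^2g^2/(s-g^2)$, so $1\le\psi\le t^2/(s-g^2)$. Hence $s_j\le t^2+g^2$ for all $j\in J$ with $j>k$.

Since $s\psi\ge t^2$ for $j\le k$, identity \eqref{mom2} gives $\Ex[s;\,j>k]\le t^2w$. Likewise, \eqref{mom} gives $\Ex[s\psi]\le t^2$ and hence $\langle s\psi\rangle\le t^2$, with $\langle\cdot\rangle$ as in the previous proof. Therefore $\langle\psi\rangle\le1+t^2$. By \eqref{qlow}, $w\ge q/\langle\psi\rangle\ge(1-t^2)/(1+t^2)$ and $1-q\le t^2$.

Now use \eqref{eig} and \eqref{zt}, and for $i>k$ also the orthogonality relation $\sum_ja_jy_j=0$. We find
\begin{align*}
|\tv_i^\T(\xt-x_k)|&=\frac{|\beta_i|}{\ts_iw}\,\Ex\Big[\frac{s}{(\lambda_i-s)\psi};\,j>k\Big]
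\le\frac{|\beta_i|}{\ts_i}\,\frac{t^2}{1-t^2-g^2} &&(i\le k),\\
|\tv_i^\T(\xt-x_k)|&=\frac{\ts_i|\beta_i|}{w}\,\Ex\Big[\frac1{(s-\lambda_i)\psi};\,j\le k\Big]
\le\frac{g|\beta_i|\,(1+t^2)}{(1-g^2)(1-t^2)} &&(i>k).
\end{align*}
The claim follows from $\sum_{i\le k}\beta_i^2/\ts_i^2\le\gamma^2$ and $\sum_{i>k}\beta_i^2\le\gamma^2t^2$.
\end{proof}

\begin{remark}
The standard residual argument shows that the component of $z$ in the span of $v_1,\dots,v_k$ has norm at most $\|r_k\|/\ts_k$. This guarantees existence of $\xt$ when $t_k<1/\gamma_k$. The true threshold $t_k<1$ is larger by the factor $\gamma_k$.
\end{remark}

\begin{remark}
Suppose that $b$ is multiplied by a weight $\lambda>0$ and the resulting \textsc{Ttls} solution is divided by $\lambda$. The theorems then apply with $t=\|r_k\|/(\ts_k\sqrt{\lambda^{-2}+\|x_k\|^2})$. If $\|r_k\|<\ts_k\|x_k\|$, the result lies within $\|r_k\|\,(\ts_k^2-\|r_k\|^2/\|x_k\|^2)^{-1/2}$ of $x_k$ for every weight.
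\end{remark}

\section{Consequences for the randomized algorithm}

\subsection{Error estimates}

The next estimates hold for each realization of $Q$. The choice $Q=I_m$ gives the corresponding statements for $\xt$. In part (b), $\bar x$ is arbitrary. In applications it is the solution of the noise-free problem.

\begin{theorem}\label{rand}
Let $\ts_k>0$, let $Q$ have at least $k$ orthonormal columns, and put $\varepsilon=\|C-QQ^\T C\|$. Let $\xr$ be the \textsc{Ttls} solution of $QQ^\T Ax\approx QQ^\T b$ with index $k$.
\begin{itemize}
\item[\rm(a)] We always have
\[
\sqrt{1+\|\xr\|^2}\ge\frac{\|r_k\|}{2\ts_k+\varepsilon}.
\]
\item[\rm(b)] For $\bar x\in\mathbb R^n$, put
\[
\mathcal E_k=\frac{\|b-A\bar x\|}{\ts_k}+\min_{y}\big(\|\bar x-A^\T y\|+\ts_k\|y\|\big).
\]
If $\varepsilon\le\ts_k/2$ and $\mathcal E_k\le1/4$, then $\xr$ exists and $\|\xr-\bar x\|\le5\mathcal E_k$.
\end{itemize}
\end{theorem}

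\begin{proof}
(a) We may assume that $\xr$ exists. The vector $\widehat z=[\xr^\T,-1]^\T$ is orthogonal to the first $k$ right singular vectors of $QQ^\T C$. Thus $\|QQ^\T C\widehat z\|\le\sigma_{k+1}\|\widehat z\|$, and $\|C\widehat z\|\le(\ts_k+\varepsilon)\|\widehat z\|$. The claim follows from $r_k=(A-A_k)\xr-(I-\Pi_k)C\widehat z$.

(b) Let $\widehat A=QQ^\T A$ and $\widehat f=QQ^\T(b-A\bar x)$. The $k$th singular value $\widehat\sigma$ of $\widehat A$ lies in $[\ts_k/2,\ts_k]$. Put $\widehat P=\widehat A_k^\dag\widehat A_k$. The \textsc{Tsvd} solution and residual of the projected problem are
\[
\widehat x_k=\widehat P\bar x+\widehat A_k^\dag\widehat f,\qquad
\widehat r_k=\widehat A(I-\widehat P)\bar x+(I-\widehat A_k\widehat A_k^\dag)\widehat f .
\]
For every $y$ we have $\|(I-\widehat P)\bar x\|\le\|\bar x-A^\T y\|+(\widehat\sigma+\varepsilon)\|y\|$. Hence both $\|\widehat x_k-\bar x\|$ and $\|\widehat r_k\|/\widehat\sigma$ are at most
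\[
\|(I-\widehat P)\bar x\|+\|\widehat f\|/\widehat\sigma\le2\mathcal E_k\le1/2 .
\]
Theorem \ref{upper}, applied to the projected problem, gives existence and $\|\xr-\widehat x_k\|\le4\mathcal E_k/\sqrt3$. Finally, $2+4/\sqrt3<5$.
\end{proof}

\subsection{The index chosen by \textsc{Gcv}}

We consider a sequence of square problems of size $m\to\infty$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that do not depend on $m$ or on the indices. The exact data are
\begin{equation}\label{model}
\bar A=\sum_{j=1}^m\bar\sigma_j\bar u_j\bar v_j^\T,\qquad
\bar\sigma_j\asymp j^{-\alpha},\qquad |\bar v_j^\T\bar x|\asymp j^{-\nu},\qquad \bar b=\bar A\bar x,
\end{equation}
with arbitrary singular vectors. Noise is added as in \cite[Section 5.2.3]{XWX}:
\begin{equation}\label{noise}
A=\bar A+E,\quad E=\delta\|\bar A\|_F\frac{Z}{\|Z\|_F},\qquad
b=\bar b+f,\quad f=\delta\|\bar b\|\frac{\zeta}{\|\zeta\|}.
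\end{equation}
All entries of $Z$ and $\zeta$ are independent and uniform on $[-1,1]$. The index $k$ is a minimizer of the \textsc{Gcv} function of the \textsc{Tsvd},
\begin{equation}\label{gcv}
G(j)=\frac{\|r_j\|^2}{(m-j)^2},\qquad 1\le j\le m/2 .
\end{equation}
The sample size $l\in[k,m]$ may depend on $A$ and $b$. The Gaussian matrix $\Omega$ is drawn afterwards.

\begin{theorem}\label{phase}
Assume \eqref{model}--\eqref{gcv}, with $\alpha,\nu>1/2$, $\delta\asymp m^{-\tau}$ and $0\le\tau<\alpha+\nu-1/2$. Put
\[
T_m=m^{(\alpha-2\nu\tau)/(2\alpha+2\nu)} .
\]
As $m\to\infty$, the following limits hold in probability, and the following bounds hold with probability tending to one.
\begin{itemize}
\item[\rm(a)] $\|x_k-\bar x\|\to0$ and $t_k\asymp T_m$.
\item[\rm(b)] If $\tau>\alpha/(2\nu)$, then $\|\xt-\bar x\|\to0$. If also $l/k\to\infty$, then $\|\xr-\bar x\|\to0$.
\item[\rm(c)] If $\tau<\alpha/(2\nu)$, then $\|\xt-\bar x\|\gtrsim T_m\to\infty$, and $\|\xr-\bar x\|\to\infty$ for every choice of $l$.
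\item[\rm(d)] If $0<\tau<\alpha/(2\nu)$, then the error of the \textsc{Ttls} solution with index $\lfloor\delta^{-1/(2\alpha)}\rfloor$ tends to zero.
\end{itemize}
\end{theorem}

\begin{proof}
The norms $\|\bar A\|_F$, $\|\bar x\|$ and $\|\bar b\|$ are all of order one. Put
\[
\eta=\delta\|\bar b\|/\sqrt m,\qquad k_*=\eta^{-1/(\alpha+\nu)} .
\]
Then $k_*\to\infty$, $k_*=o(m)$, $\eta=o(k_*^{-\alpha})$ and $\delta k_*^\alpha\asymp T_m$. With probability tending to one, $\|Z\|_F\asymp m$ and $\|Z\|\lesssim\sqrt m$ \cite[Theorem 4.4.5]{Ver}. We condition on such a $Z$. Then $\|E\|\lesssim\eta$, and Weyl's inequality gives $\ts_j\asymp j^{-\alpha}$ for $j\lesssim k_*$.

\emph{Step 1: the bias.} Let $B_j=\|(I-\Pi_j)\bar b\|$. We claim that
\begin{equation}\label{bias}
B_j^2\asymp j^{1-2\alpha-2\nu},\qquad 1\le j\le k_* .
\end{equation}
Since $\bar b=A\bar x-E\bar x$, we have $B_j=\|(A-A_j)\bar x\|+\mathcal O(\eta)$.

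Fix a smooth even function $\varphi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Let $\phi_h(s)=s\varphi(s/h)$. For a matrix $M$, let $\phi_h(M)$ be obtained by applying $\phi_h$ to the singular values in an \textsc{Svd} of $M$. Then
\begin{equation}\label{sandwich}
\|\phi_{\ts_j/2}(A)\bar x\|\le\|(A-A_j)\bar x\|\le\|\phi_{\ts_j}(A)\bar x\| .
\end{equation}
For symmetric $S,S'$ and real $u$, we have $\|\mathrm e^{\mathrm iuS}-\mathrm e^{\mathrm iuS'}\|\le|u|\,\|S-S'\|$. Write $\phi_1$ as a Fourier integral and use $\phi_h(s)=h\phi_1(s/h)$. This gives $\|\phi_h(S)-\phi_h(S')\|\lesssim\|S-S'\|$, uniformly in $h$. Since $\phi_h$ is odd, we may apply this to the matrices $\left[\begin{smallmatrix}0&M\\M^\T&0\end{smallmatrix}\right]$ with $M=A$ and $M=\bar A$. We obtain $\|\phi_h(A)-\phi_h(\bar A)\|\lesssim\eta$.

For $h\asymp j^{-\alpha}$ and $j\le k_*=o(m)$, summation in \eqref{model} gives $\|\phi_h(\bar A)\bar x\|^2\asymp j^{1-2\alpha-2\nu}$. This power of $j$ is at least $k_*\eta^2$, so the errors of order $\eta$ are negligible. Now \eqref{sandwich} proves \eqref{bias}.

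Put $R_j=B_j^2+j\eta^2$. By \eqref{bias},
\begin{equation}\label{risk}
R_j\gtrsim\eta^2\max\{j,k_*\}\quad\text{for all } j,\qquad R_{\lfloor k_*\rfloor}\lesssim\eta^2k_* .
\end{equation}

\emph{Step 2: the index.} We follow the classical argument for the efficiency of \textsc{Gcv} \cite{Li}. The vector $\xi=\sqrt3\,\zeta$ has independent, bounded, centered entries of variance one. We have $f=\eta'\xi$ with $\eta'/\eta\to1$, and $\|f\|^2=m\eta^2$. Hence
\[
\|r_j\|^2=B_j^2+2\eta'\xi^\T(I-\Pi_j)\bar b+m\eta^2-\eta'^2\|\Pi_j\xi\|^2 .
\]
The Hoeffding and Hanson--Wright inequalities \cite[Theorems 2.6.3 and 6.2.1]{Ver} give, for $u>0$ and an absolute constant $c>0$,
\[
\mathbb P\big\{|\xi^\T(I-\Pi_j)\bar b|>u\big\}\le2\mathrm e^{-cu^2/B_j^2},\qquad
\mathbb P\big\{\big|\|\Pi_j\xi\|^2-j\big|>u\big\}\le2\mathrm e^{-c\min\{u^2/j,\,u\}} .
\]
Fix $\epsilon\in(0,1)$. Take $u=\epsilon R_j/\eta$ in the first inequality and $u=\epsilon R_j/\eta^2$ in the second. Both probabilities are then at most $2\exp(-c\epsilon^2R_j/\eta^2)$. By \eqref{risk}, their sum over $j$ tends to zero. Thus, in probability and uniformly in $j\le m/2$,
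\begin{equation}\label{res}
\|\Pi_jf\|^2=j\eta^2+o(R_j),\qquad \|r_j\|^2=(m-j)\eta^2+B_j^2+o(R_j).
\end{equation}
It follows that, with probability tending to one, all $j\le m/2$ satisfy
\[
m^2G(j)-m\eta^2=\frac{m}{m-j}\,j\eta^2+\Big(\frac{m}{m-j}\Big)^2\big(B_j^2+o(R_j)\big)\in[R_j/2,\;5R_j].
\]
The minimizer $k$ therefore satisfies $R_k\lesssim\eta^2k_*$. This forces $k\lesssim k_*$, and by \eqref{bias} it also forces $k\gtrsim k_*$. Together with \eqref{res}, we get
\begin{equation}\label{index}
k\asymp k_*,\qquad \ts_k\asymp k_*^{-\alpha},\qquad \|r_k\|\asymp\delta,\qquad \|\Pi_kf\|\lesssim\eta\sqrt{k_*}.
\end{equation}

\emph{Step 3: proof of} (a). For an integer $L$, take $y=\sum_{j\le L}\bar\sigma_j^{-1}(\bar v_j^\T\bar x)\bar u_j$. Then $\|\bar x-A^\T y\|+h\|y\|\lesssim L^{1/2-\nu}+(\eta+h)L^\alpha$. Letting $L$ grow slowly shows that
\begin{equation}\label{approx}
\min_y\big(\|\bar x-A^\T y\|+h\|y\|\big)\to0\qquad\text{whenever } h\to0 .
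\end{equation}
Now $x_k-\bar x=-(I-A_k^\dag A_k)\bar x+A_k^\dag(f-E\bar x)$. The norm of the first term is at most the minimum in \eqref{approx} with $h=\ts_k$. By \eqref{index}, the norm of the second is $\mathcal O(\eta k_*^{\alpha+1/2})=\mathcal O(k_*^{1/2-\nu})$. Hence $\|x_k-\bar x\|\to0$. Consequently $\gamma_k\asymp1$ and $t_k\asymp\delta k_*^\alpha\asymp T_m$.

\emph{Step 4: proof of} (b)--(d). By \eqref{interlace} and \eqref{noise},
\[
\sigma_{j+1}\le\ts_j\lesssim j^{-\alpha}+\eta,\qquad
\Big(\sum_{i>j}\sigma_i^2\Big)^{1/2}\le\Big(\sum_{i\ge j}\bar\sigma_i^2\Big)^{1/2}+\|E\|_F\lesssim j^{1/2-\alpha}+\delta .
\]
Apply Lemma \ref{hmt} with $j=\lfloor l/2\rfloor$ and $p=l-j$. For $\varepsilon=\|C-QQ^\T C\|$ it gives
\begin{equation}\label{eps}
\Ex_\Omega\,\varepsilon\lesssim l^{-\alpha}+\delta\,l^{-1/2}.
\end{equation}

In case (b), $T_m\to0$. Since $\|b-A\bar x\|\lesssim\delta$, relations \eqref{index} and \eqref{approx} give $\mathcal E_k\to0$. If $l/k\to\infty$, then \eqref{eps} and Markov's inequality give $\varepsilon/\ts_k\to0$. Both assertions follow from Theorem \ref{rand}(b).

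In case (c), $T_m\to\infty$. The bound for $\xt$ follows from part (a) and Theorem \ref{lower}. Since $l\ge k$, relations \eqref{index} and \eqref{eps} give
\[
\Ex_\Omega\,\frac{2\ts_k+\varepsilon}{\|r_k\|}\lesssim\frac1{T_m}+\frac1{\sqrt{k_*}}\to0 .
\]
Theorem \ref{rand}(a) now shows that $\|\xr\|\to\infty$.

In case (d), put $k'=\lfloor\delta^{-1/(2\alpha)}\rfloor$. Since $0<\tau<\alpha$, we have $k'\to\infty$, $k'=o(m)$ and $\ts_{k'}\asymp\delta^{1/2}$. By \eqref{approx}, $\mathcal E_{k'}\to0$, and Theorem \ref{rand}(b) applies with $Q=I_m$.
\end{proof}

\begin{remark}
Part (c) includes every fixed noise level $\delta>0$. For $\tau>0$, part (d) shows that the divergence is caused by the transferred index, since \textsc{Ttls} converges with another one. The integral equation behind the test problem \textsc{Deriv2} has exponents $\alpha=2$ and $\nu=1$. For these exponents the critical noise level is of order $1/m$.
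\end{remark}

\begin{remark}
Theorem \ref{phase} concerns the exact \textsc{Gcv} function, which \cite{XWX} approximates by a randomized \textsc{Svd}. It does not contradict the experiments there, in which the large ill-conditioned tests use $l=10$ and $k\le9$. It also depends on the noise model \eqref{noise}, where the entries of $f$ are about $\sqrt m$ times as large as those of $E$. We make no such claim for errors of equal variance in all entries of $[A,~b]$. Theorems \ref{upper}, \ref{lower} and \ref{rand} do not depend on any noise model or index rule.
\end{remark}

\section{Examples}

One family of $3\times3$ problems shows that the bounds of Section 3 cannot be improved. For $t>0$, $\xi\ge0$, $N\ge1$ and $0\le g<1$, put $\gamma=\sqrt{1+\xi^2}$ and
\[
A=\begin{bmatrix}N&0&0\\0&1&0\\0&0&g\end{bmatrix},\qquad
b=\begin{bmatrix}N\xi\\0\\t\gamma\end{bmatrix},\qquad k=2 .
\]
Then $x_k=[\xi,0,0]^\T$ and $t_k=t$. The second row of $C$ is a unit vector orthogonal to the other two. The Gram matrix of those two rows is
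\[
M=\begin{bmatrix}N^2\gamma^2&N\xi t\gamma\\N\xi t\gamma&g^2+t^2\gamma^2\end{bmatrix},\qquad
\det M=N^2\gamma^2(g^2+t^2).
\]
Let $s_-$ be the smaller eigenvalue of $M$. The larger one is at least $1$.

\medskip
\noindent{\bf Example I.} Let $g>0$ and $g^2+t^2>1$. As $N\to\infty$ we have $s_-\to g^2+t^2$, so $s_->1$ for large $N$. Truncation of $C$ then removes exactly its second row. Hence
\[
\xt=[\xi,\;0,\;t\gamma/g]^\T=A^{-1}b,\qquad \Delta_k=t/g .
\]
Here \textsc{Ttls} does not regularize at all. For $t<1$, letting $g\downarrow\sqrt{1-t^2}$ gives $\Delta_k\to t/\sqrt{1-t^2}$. For $t\ge1$, letting $g\downarrow0$ gives $\Delta_k\to\infty$, even though the gap in $A$ becomes arbitrarily large. Letting $g\uparrow1$ gives $\Delta_k\to t$. These limits hold for each prescribed value of $\|x_k\|=\xi$.

\medskip
\noindent{\bf Example II.} Let $N^2(g^2+t^2)<N^2+t^2$, and let $\xi\to\infty$. Then $s_-\to N^2(g^2+t^2)/(N^2+t^2)<1$. The two leading left singular vectors of $C$ are $e_2$ and a vector $u\perp e_2$ that tends to $[N,0,t]^\T/\sqrt{N^2+t^2}$. Therefore $\xt=(u^\T b)A^\T u/\|A^\T u\|^2$, and
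\[
\frac{\xt}{\gamma}\to\frac{N^2+t^2}{N^4+g^2t^2}\,[N^2,\;0,\;gt]^\T,\qquad
\Delta_k^2\to\frac{t^2(t^2+g^2)}{N^4+g^2t^2}.
\]
With $g=0$, the limit of $\Delta_k$ is $t^2/N^2$. For $t\le1$ every $N$ is allowed, so this limit can be arbitrarily small. For $t>1$ we may let $N^2\uparrow t^2/(t^2-1)$, and the limit tends to $t^2-1$. With $N=1$ every $g<1$ is allowed, and the limit is $t\sqrt{(t^2+g^2)/(1+g^2t^2)}$.

\medskip
Both examples extend to any $k\ge2$ and $m\ge n\ge k+1$. One adds $k-2$ diagonal entries equal to $2$ with zero right-hand side, and then zero rows and columns. Combining them with Section 3 proves the following result.

\begin{theorem}\label{sharp}
Fix $k\ge2$, $m\ge n\ge k+1$ and $t>0$. Consider all problems with $\ts_k>0$ and $t_k=t$ for which $\xt$ exists.
\begin{itemize}
\item[\rm(a)] If $t<1$, then $\inf\Delta_k=0$ and $\sup\Delta_k=t/\sqrt{1-t^2}$.
\item[\rm(b)] If $t\ge1$, then $\inf\Delta_k=\min\{t^2-1,t\}$ and $\sup\Delta_k=\infty$.
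\item[\rm(c)] The suprema in {\rm(a)} and {\rm(b)} do not change if $\|x_k\|$ is also prescribed.
\item[\rm(d)] If instead $g=\ts_{k+1}/\ts_k$ is also prescribed, then, as $t^2+g^2\to0$,
\[
\sup\Delta_k=t\sqrt{t^2+g^2}\,\big(1+\mathcal O(t^2+g^2)\big).
\]
\end{itemize}
\end{theorem}

\begin{remark}
Imposing the genericity condition $\ts_k>\sigma_{k+1}$ of \cite{XWX} does not change (a) or (b). Example II satisfies it already. In Example I, replace the zero entry of $b$ by a small $\epsilon\ne0$, and adjust the third entry to keep $t_k=t$. Then $\det(CC^\T-I)=\epsilon^2(N^2-1)(g^2-1)\neq0$, so $\sigma_3<1=\ts_2$. The value of $\Delta_k$ is continuous at $\epsilon=0$, because $\sigma_2>\sigma_3$ and $v_{22}\ne0$ there.
\end{remark}

\section{Conclusion}

We have found the extreme values of the normalized distance between the \textsc{Ttls} and \textsc{Tsvd} solutions with a common index, as functions of the computable number $t_k$. A guarantee in these terms exists precisely when $t_k<1$, and for $t_k\ge\sqrt2$ the solutions always differ by more than $\|x_k\|$. For power-law problems with the noise model of \cite{XWX}, the exact \textsc{Gcv} index crosses the threshold at noise levels of order $m^{-\alpha/(2\nu)}$. For polynomially larger noise, no amount of oversampling prevents Algorithm \textsc{Rttls} from diverging. It is therefore advisable to evaluate $t_k$ before the index is transferred. The exact worst case for prescribed $t$ and $g$ with $t^2+g^2<1$ remains open; we have determined only its leading term.

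\end{document}
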